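# How Long Can a Level Be Replayed? A Sharp Threshold for Dynamic Buffers in Unsupervised Environment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-based methods for unsupervised environment design (UED) train an agent on a *dynamic buffer*, which admits new levels and evicts those with the lowest scores. The convergence guarantee of Monette et al. (2025) requires the buffer to be frozen. We show that whether convergence survives eviction depends on how long a level may stay. Let each stored level expire after $A$ iterations on average, let $\eta$ be the learning rate, and let $\rho$ bound the negative curvature of the regret. If $\rho\eta A<1$, training finds near-stationary policies of an explicit tail risk over the whole level space, at a polynomial rate that does not depend on the dimension. The constant $1$ cannot be improved. Above it, and in particular when levels never expire, exact gradient steps can raise the regret on *every* level from $0.06$ to $0.94$. The policy then stays far from every equilibrium for a time exponential in the buffer size.

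## 1 Introduction

A robust reinforcement learning agent must handle far more levels than it can store. UED methods therefore keep a buffer of useful levels and revise it as the agent learns (Jiang et al., 2021a,b). Monette et al. (2025) placed such training in an optimisation framework. Their algorithm, NCC, plays an entropy-regularised adversary against the agent, and provably converges for zero-sum scores on a *static* buffer. Their practical algorithm also draws new levels at each iteration and retains the $N$ highest-scoring ones. That step is not covered by their analysis.

Eviction looks harmless, because the game remains zero-sum and every exchange helps the adversary. However, the buffer was selected against earlier policies, so it lags behind the agent. The adversary's learning rate does not control this lag, since reweighting cannot bring back an evicted level. We ask what a dynamic buffer optimises, and for how long it can safely keep a level.

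To answer both questions, we give stored levels a mean lifetime $A$. The original eviction rule is the case $A=\infty$. Our contributions are as follows.

1. **An objective and a guarantee (Theorem 5.1).** Suppose that $m$ new levels are added per iteration and that $\rho\eta A<1$. Then the agent approaches stationarity for a soft maximum of regret over the worst fraction $\delta=N/(N+mA)$ of *all* levels. The level space may be infinite.
2. **A matching failure (Theorem 5.2).** The guarantee is false if $1$ is replaced by any larger number. On a problem with three levels and two parameters, the agent unlearns all three levels, although at every iterate some direction would improve them all. A larger buffer only lengthens the time for which we can prove that the failure persists.

## 2 Background

### 2.1 The Buffer Game

Let $\mu$ be a level generator on a level space $\mathcal L$. Write $s(x,\lambda)$ for the regret on level $\lambda$ of the policy with parameters $x\in\mathbb R^D$. Any other zero-sum score, such as negative return, can be used instead.

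On a buffer $\Lambda=(\lambda_1,\dots,\lambda_N)$, the NCC adversary picks a distribution $y$ to maximise $\sum_i y_i s(x,\lambda_i)+\alpha\mathcal H(y)$. Here $\mathcal H$ is the entropy and $\alpha>0$. The best response is $y_i\propto e^{s(x,\lambda_i)/\alpha}$, and its value, less $\alpha\log N$, is

$$f(x,\Lambda)=\alpha\log\frac1N\sum_{i=1}^N e^{s(x,\lambda_i)/\alpha}.$$

If $\nabla_x f(x,\Lambda)$ is small, then $x$ and this best response form an approximate first-order Nash equilibrium on $\Lambda$.

### 2.2 Tail Risk and Stationarity

For $\delta\in(0,1]$, define

$$\Phi(x)=\sup_{\nu\le\mu/\delta}\ \alpha\log\mathbb E_{\lambda\sim\nu}\,e^{s(x,\lambda)/\alpha},\tag{1}$$

where $\nu$ ranges over probability measures. This is the value of an ideal buffer holding the worst $\delta$-fraction of levels. It upper-bounds the conditional value at risk (CVaR) of the regret at level $\delta$, and tends to it as $\alpha\to\infty$. For $\delta=0$, we let $\Phi$ be the worst-case regret.

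A function is *$\rho$-weakly convex* if adding $\frac\rho2\|x\|^2$ makes it convex. The function $\Phi$ inherits this property from the scores, but need not be smooth. Following Davis and Drusvyatskiy (2019), we measure its stationarity through the Moreau envelope

$$\hat\Phi(x)=\min_z\ \Phi(z)+\ell\|z-x\|^2,\qquad \ell\ge\rho,\ \ell>0.$$

If $z$ is the minimiser, then $\nabla\hat\Phi(x)=2\ell(x-z)$, and this vector is a subgradient of $\Phi$ at $z$.

## 3 Related Work

**UED.** Jiang et al. (2021b) characterise the equilibria of level replay, without showing that they are reached. The closest result to ours is that of Monette et al. (2025), which concerns a fixed finite set of levels. Rutherford et al. (2024) introduced CVaR as an evaluation protocol for UED. Obando-Ceron et al. (2026) observe declining returns in long replay runs and link them to pathologies of the learner. Our failure occurs with exact gradients, and we do not claim that it explains their observations.

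**Training on the hardest examples.** Ordered SGD (Kawaguchi and Lu, 2020) trains on the highest losses in each minibatch, and converges for weakly convex losses. Levy et al. (2020) analyse minibatch methods for CVaR. These methods discard each batch after use, so their gradients are unbiased for a fixed objective. A persistent buffer has no such property. Felzenszwalb et al. (2010) prove convergence for a cache of hard examples, but with a convex problem solved exactly in each round. We know of no earlier guarantee for a fixed-capacity, top-score buffer with nonconvex scores.

**Lagging adversaries.** Conditions on the ratio of learning rates in descent-ascent appear in Lin et al. (2020), Li et al. (2022) and Ha (2026). There the adversary takes gradient steps over a fixed strategy set. Our proof pairs the agent's squared gradient with the adversary's rate of gain, an idea due to Brayton and Moser (1964) and developed for population games by Hofbauer and Sandholm (2009) and Fox and Shamma (2013). The new step is to show that a finite random buffer with greedy eviction satisfies the inequality that this idea requires (Proposition 2).

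## 4 Method

We add expiry to the dynamic buffer of NCC. We also let the adversary best-respond on the stored levels, so that all lag comes from the buffer. Section 6 returns to the gradient-ascent adversary.

> **Algorithm 1: NCC with an expiring buffer**
>
> **Require:** policy $x^0$, buffer $\Lambda^0$ of size $N$, step size $\eta$, integer $m\ge1$, lifetime $A\in[2,\infty]$.
>
> **For** $t=0,1,\dots$
> 1. Compute an estimate $d^t$ of $g^t=\nabla_xf(x^t,\Lambda^t)$, and set $x^{t+1}=x^t-\eta d^t$.
> 2. Independently with probability $1/A$, replace each level of $\Lambda^t$ by a draw from $\mu$.
> 3. Add $m$ further draws from $\mu$, giving a pool $P^{t+1}$ of $N+m$ levels.
> 4. Let $\Lambda^{t+1}$ be the $N$ levels of the pool with the highest estimated scores $\hat s(x^{t+1},\cdot)$.

The randomness in steps 2 and 3 is independent of the past, and ties are broken arbitrarily. Throughout, we write

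$$\beta=\frac1A,\qquad \chi=\eta A,\qquad \delta=\frac{N}{N+mA}.$$

## 5 Convergence Results

### 5.1 Preliminaries and Assumptions

**Assumption 1.** Each $s(\cdot,\lambda)$ takes values in $[0,1]$ and is $L$-Lipschitz, $\ell$-smooth and $\rho$-weakly convex, where $0\le\rho\le\ell$.

**Assumption 2.** For all $t$,

$$\mathbb E\|d^t-g^t\|^2\le\sigma^2\beta^2,\qquad \mathbb E\max_{\lambda\in P^t}|\hat s(x^t,\lambda)-s(x^t,\lambda)|\le\sigma\beta^3.$$

After rescaling rewards, the first assumption follows from the conditions that Monette et al. place on episodes and policies. Given their regret oracle, the second holds with a number of rollouts per level that is polynomial in $A$ and $\log(N+m)$.

**Notation.** In Sections 5.1 and 5.2 and Appendix A, the lifetime is finite. The letter $C$ denotes a constant, which may change from line to line and depends only on $L,\ell,\rho,\alpha,\sigma,\delta,\chi$. In particular $\eta\le C\beta$.

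For a multiset $B$ of levels and $\theta\in[0,1]$, define the tail functions

$$q_{x,B}(\theta)=\frac{\#\{\lambda\in B:s(x,\lambda)>\theta\}}N,\qquad \bar q_x(\theta)=\frac{\mu\{\lambda:s(x,\lambda)>\theta\}}\delta .$$

Since $\beta+m/N=\beta/\delta$, any $x$ determined before the pool is drawn satisfies

$$\mathbb E\big[q_{x,P^{t+1}}\mid\text{past}\big]=\mathcal T_xq_{x,\Lambda^t},\qquad\text{where }\ \mathcal T_xq=(1-\beta)q+\beta\bar q_x.\tag{2}$$

**A smoothed buffer value.** For the analysis, we fade out the levels that are closest to eviction. Let $\kappa=\min\{1/2,\ N^{-1/3}+\beta\}$, so that

$$\beta\le\kappa,\qquad \frac1{N\kappa^2}\le8\kappa.$$

Fix a smooth, concave, nondecreasing function $H$ that equals the identity on $[0,1-\kappa]$ and is constant on $[1,\infty)$. We can choose it with $|H^{(k)}|\le C\kappa^{1-k}$ for $k=1,2,3$. Define

$$\Psi(q)=\alpha\log\Big(H(1)+\int_0^1H(q(\theta))\,\mathrm d e^{\theta/\alpha}\Big),\qquad U_t(x)=\Psi(q_{x,\Lambda^t}).$$

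The adversary's *gain* from the $t$-th refresh of the buffer is

$$S_t=U_t(x^t)-U_{t-1}(x^t).$$

### 5.2 Convergence Guarantees

**Proposition 1.** *Under Assumptions 1 and 2:*

*(a) $\Psi$ is monotone and concave on bounded nonnegative functions, and $|\Psi|\le C$. For $k=1,2,3$, its $k$-th derivative has norm at most $C\kappa^{1-k}$ with respect to $L^3[0,1]$.*

*(b) $U_t(x)\le f(x,\Lambda^t)$ and $\Phi(x)-C\kappa\le\Psi(\bar q_x)\le\Phi(x)$.*

*(c) For each $x$ there is a vector $\tilde g_t(x)$, within distance $C\kappa$ of $\nabla_xf(x,\Lambda^t)$, such that for all $z$,*

$$U_t(z)\ge U_t(x)+\langle\tilde g_t(x),z-x\rangle-\tfrac\rho2\|z-x\|^2.\tag{3}$$

*(d) $\mathbb E|S_t|\le C\beta$ and $\mathbb E\|d^{t+1}-d^t\|^2\le C\beta^2$.*

The main estimate says that a second refresh against the same policy gains less than the first, by a factor of $1-\beta$. It also says that a refresh gains little only if the buffer is nearly ideal.

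**Proposition 2 (Diminishing returns).** *Under Assumptions 1 and 2, for $t\ge1$,*

$$\mathbb E[U_{t+1}(x^t)-U_t(x^t)]\le(1-\beta)\,\mathbb ES_t+C\beta^2\kappa,\tag{4}$$

$$\beta\,\mathbb E[\Phi(x^t)-U_t(x^t)]\le\mathbb ES_t+C\beta\kappa.\tag{5}$$

*Proofs.* In Appendix A. ∎

**Theorem 5.1 (Convergence below the threshold).** *Let Assumptions 1 and 2 hold, with $A<\infty$ and $\rho\eta A<1$. Put*

$$\mathcal E=\frac AT+\frac1A+\frac1{N^{1/3}}.$$

*For every generator and initialisation, an independent uniform index $t\in\{1,\dots,T\}$ satisfies*

$$\mathbb E\|\nabla_xf(x^t,\Lambda^t)\|^2\le C\mathcal E,\qquad \mathbb E\big[\Phi(x^t)-f(x^t,\Lambda^t)\big]\le C\mathcal E,\qquad \mathbb E\|\nabla\hat\Phi(x^t)\|^2\le C\mathcal E\log^2A.$$

The first bound gives an equilibrium of the buffer game. The second shows that, on average, the buffer's value bounds the tail regret on unseen levels. The third gives stationarity over the whole level space. With $\delta$ and $\chi$ fixed, accuracy $\mathcal E=O(\epsilon^2)$ is reached with $A\asymp\epsilon^{-2}$, $N\asymp\epsilon^{-6}$ and $T\asymp\epsilon^{-4}$.

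*Proof.* Write $\tilde g^t=\tilde g_t(x^t)$. Sums run over $t=1,\dots,T$.

**(1) An upper bound on the total gain.** Apply (3) to $U_t$ at $x^t$ with $z=x^{t+1}$, and to $U_{t+1}$ at $x^{t+1}$ with $z=x^t$. Adding the two inequalities gives

$$S_{t+1}\le U_{t+1}(x^t)-U_t(x^t)+\eta\langle\tilde g^t-\tilde g^{t+1},d^t\rangle+\rho\eta^2\|d^t\|^2.\tag{6}$$

Let $e^t=\tilde g^t-d^t$, so that $\mathbb E\|e^t\|^2\le C\kappa^2$. Summation by parts gives

$$\sum\langle\tilde g^t-\tilde g^{t+1},d^t\rangle=R_1-R_{T+1}+\sum\Big(\tfrac12\|d^{t+1}-d^t\|^2+\langle e^{t+1},d^{t+1}-d^t\rangle\Big),$$

where $R_t=\frac12\|d^t\|^2+\langle e^t,d^t\rangle$. By Proposition 1(d) and Cauchy–Schwarz, the expectation is at most $C(1+T\beta\kappa)$.

Now take expectations in (6), insert (4), sum over $t$, and divide by $\beta$. The boundary terms $\mathbb ES_1/\beta$ and $\mathbb ES_{T+1}/\beta$ are bounded by Proposition 1(d). Hence

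$$\sum\mathbb ES_t\le\rho\eta A\cdot\eta\sum\mathbb E\|d^t\|^2+C(1+T\beta\kappa).\tag{7}$$

**(2) A lower bound on the total gain.** The function $f(\cdot,\Lambda^t)$ is $(\ell+L^2/\alpha)$-smooth, so $\mathbb E\|\tilde g_t(x^{t+1})-d^t\|^2\le C\kappa^2$. Applying (3) to $U_t$ at $x^{t+1}$ with $z=x^t$ therefore gives

$$\mathbb E[U_t(x^t)-U_t(x^{t+1})]\ge\eta\,\mathbb E\|d^t\|^2-C\beta\kappa.$$

Since $\sum S_t=U_T(x^{T+1})-U_0(x^1)+\sum[U_t(x^t)-U_t(x^{t+1})]$, we obtain

$$\sum\mathbb ES_t\ge\eta\sum\mathbb E\|d^t\|^2-C(1+T\beta\kappa).\tag{8}$$

**(3) The buffer game.** Because $\rho\eta A<1$, inequalities (7) and (8) bound $\sum\mathbb E\|d^t\|^2$. Substituting that bound into (7), and then using (5), yields

$$\sum\mathbb E\|d^t\|^2\le C(A+T\kappa),\qquad \sum\mathbb E[\Phi(x^t)-U_t(x^t)]\le C(A+T\kappa).\tag{9}$$

Assumption 2 and Proposition 1(b) now give the first two claims.

**(4) The level space.** Let $k=\lceil A\log A\rceil$. If $T<k$, the third claim follows from $\|\nabla\hat\Phi\|\le L$. So assume that $T\ge k$.

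Let $z^t$ be the minimiser defining $\hat\Phi(x^t)$, and let $D_t=\|z^t-x^t\|$. Strong convexity gives $\Phi(x^t)\ge\Phi(z^t)+\frac32\ell D_t^2$.

The point $z^t$ is known at time $t$, and each buffer is a subset of its pool. Iterating (2), the conditional mean of $q_{z^t,\Lambda^{t+k}}$ is therefore at most $\bar q_{z^t}+(1-\beta)^k\le\bar q_{z^t}+\beta$. By Jensen's inequality and Proposition 1(a,b),

$$\mathbb E\,U_{t+k}(z^t)\le\mathbb E\,\Phi(z^t)+C\beta.$$

On the other hand, (3) and Young's inequality give

$$U_{t+k}(z^t)\ge U_{t+k}(x^{t+k})-\ell D_t^2-C\big(\|\tilde g^{t+k}\|^2+\|x^{t+k}-x^t\|^2\big).$$

Combining these three estimates,

$$\tfrac\ell2\,\mathbb ED_t^2\le\mathbb E[\Phi(x^t)-U_{t+k}(x^{t+k})]+C\,\mathbb E\big[\|\tilde g^{t+k}\|^2+\|x^{t+k}-x^t\|^2\big]+C\beta.$$

Sum over $t$. Shifting the index in $U_{t+k}(x^{t+k})$ costs at most $Ck$. Also $\|x^{t+k}-x^t\|^2\le\eta^2k\sum_{j=t}^{t+k-1}\|d^j\|^2$, and $\eta k\le C\log A$. Using (9) at horizons $T$ and $T+k$, we get $\sum\mathbb ED_t^2\le CT\mathcal E\log^2A$. Finally, $\|\nabla\hat\Phi(x^t)\|=2\ell D_t$. ∎

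### 5.3 Sharpness of the Threshold

**Theorem 5.2 (Unlearning above the threshold).** *Fix $\chi_0>1$ and $\alpha>0$. There exist a constant $c>0$, three deterministic binary-outcome levels, and a two-parameter policy class satisfying Assumption 1 with $L=\ell=\rho=1$. The class contains a policy $x^0$ with regret at most $0.06$ on every level, and has the following property.*

*Whenever*

$$\eta\le c,\qquad \chi_0\le\eta A\le\infty,\qquad m\ge2\eta N,$$

*there is a generator $\mu$ for which Algorithm 1, run with exact scores and gradients from $x^0$ and any buffer, satisfies (a) and (b) with probability at least $1-6(1+\eta T)e^{-cN}$, for each $T$.*

*(a) For every $t\le T$, some unit vector $v$ has $\langle\nabla_xs(x^t,\lambda),v\rangle\le-c$ for all levels $\lambda$. Moreover $\|\nabla\hat\Phi(x^t)\|\ge c$.*

*(b) For every $t$ with $1/(c\eta)\le t\le T$, the regret of $x^t$ is at least $0.94$ on every level.*

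*Proof.* In Appendix B. ∎

By (a), the agent's gradient has norm at least $c$ under *every* distribution over levels. Selecting the best iterate therefore does not help.

For finite $A$, the generator in the proof depends only on $\chi_0$, $\chi$ and $\delta$. The condition on $m$ reads $2\chi\delta\le1-\delta$. Thus, for each $\delta<1/3$ and each $\chi$ slightly above $1$, one fixed problem violates the conclusion of Theorem 5.1 as $N,A\to\infty$.

**Intuition.** Consider two levels whose regrets, up to a constant, are $-\frac\rho2z^2$ and $-\frac\rho2(1-z)^2$. Their maximum has a local minimum at $z=1/2$. Suppose that the agent reaches this point with a buffer full of the first level. If the second level has probability $\delta$, then its share $q$ of the buffer and the agent's position roughly follow

$$\dot q=(1-q)/A,\qquad \dot z=\eta\rho\,(z-q).$$

Starting from $(z,q)=(1/2,0)$, the agent passes the second level's peak exactly when $\rho\eta A>1$. The proof repeats this overshoot periodically, and couples the resulting motion to a parameter that harms every level.

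## 6 Practical Considerations

**The original adversary.** Theorem 5.2 also holds for the update order and the projected gradient-ascent adversary of Monette et al. Here we take $y^0$ uniform, let each new level inherit the weight of the level it replaces, and assume that $\eta_y\le1/(2\alpha N)$. Their theorem likewise prescribes $\eta_y=O(1/(\alpha N))$. The verification is at the end of Appendix B.

**Eviction causes the failure.** On the same problem with a static buffer, small gradient steps never increase $f$. All three regrets then remain below $0.06$.

**Choosing the lifetime.** Expiry has two roles. The condition $A<1/(\rho\eta)$ ensures stability, and the ratio $N/(N+mA)$ selects the CVaR level that is trained for. To target rarer levels safely, one should draw more levels per iteration, or lower $\eta$ as $A$ is raised.

## 7 Future Work

We have not optimised the exponent of $N$ or the number of rollouts. The constant in Theorem 5.1 is exponential in $1/\alpha$, and deteriorates as $\chi$ approaches $0$ or $1/\rho$. The constant $c$ in Theorem 5.2 is very small, so that theorem is a worst-case statement about large buffers and makes no prediction for current benchmarks. The boundary case $\rho\eta A=1$ remains open. So does a guarantee for general-sum scores such as learnability, since (6) needs the agent to descend the same score that drives eviction.

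## 8 Conclusion

A dynamic buffer adds a third timescale to UED, alongside those of the agent and the adversary. If levels expire within $1/(\rho\eta)$ iterations on average, the buffer optimises a tail risk over the whole level space. If they may stay longer, keeping the highest-regret levels can make the agent worse on all of them.

## Appendix A: Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

**(a)** The argument of the logarithm in $\Psi$ is monotone and concave in $q$, and lies in $[1/2,e^{1/\alpha}]$. Its $k$-th derivative in directions $v_1,\dots,v_k$ is $\int H^{(k)}(q)\,v_1\cdots v_k\,\mathrm de^{\theta/\alpha}$. Hölder's inequality and the chain rule give the stated bounds.

**(b)** Let $w_k=H(k/N)-H((k-1)/N)$. These weights are nonincreasing, lie in $[0,1/N]$, vanish for $k>N$, and sum to $H(1)\ge1-\kappa$. If $|B|\ge N$ and the scores in $B$ are $s_{(1)}\ge s_{(2)}\ge\cdots$, then

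$$\Psi(q_{x,B})=\alpha\log\sum_{k=1}^Nw_k\,e^{s_{(k)}/\alpha}.\tag{10}$$

Hence $U_t\le f(\cdot,\Lambda^t)$. The supremum in (1) is attained on the top $\delta$-fraction of levels, so

$$e^{\Phi(x)/\alpha}=1+\int_0^1\min\{1,\bar q_x(\theta)\}\,\mathrm de^{\theta/\alpha}.$$

The second claim follows from $0\le\min\{1,q\}-H(q)\le\kappa$.

**(c)** Order the buffer by its scores at $x$, and let $\tilde y_k\propto w_ke^{s(x,\lambda_k)/\alpha}$ be a probability vector. The rearrangement inequality and the convexity of log-sum-exp give

$$U_t(z)\ge\alpha\log\sum_kw_ke^{s(z,\lambda_k)/\alpha}\ge U_t(x)+\sum_k\tilde y_k\big(s(z,\lambda_k)-s(x,\lambda_k)\big).$$

By weak convexity, (3) holds with $\tilde g_t(x)=\sum_k\tilde y_k\nabla_xs(x,\lambda_k)$. Since $\sum_{k\le N}|w_k-1/N|\le\kappa$, the vector $\tilde y$ is within $C\kappa$ of the best response in $\ell_1$.

**(d)** Exchanging one level changes $\nabla_xf$ and the smoothed value by at most $C/N$. The number of levels exchanged in one refresh is at most $m+\mathrm{Bin}(N,\beta)$. This bound has mean

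$$n:=m+\beta N=\beta N/\delta\ge1$$

and second moment at most $2n^2$. The claims follow, using the smoothness of $f$ and Assumption 2 for the second. ∎

### A.2 Proof of Proposition 2

Condition on the history just before $P^t$ is drawn, which determines $x^t$ and $\Lambda^{t-1}$. All tail functions below are taken at $x=x^t$, and $\|\cdot\|$ is the $L^3[0,1]$ norm.

**(1) Removing the eviction step.** Let $q_0$ and $q_1$ be the tails of $\Lambda^{t-1}$ and $\Lambda^t$. By (2), the tails of $P^t$ and $P^{t+1}$ can be written as

$$Q_1=\mathcal Tq_0+\xi_1\qquad\text{and}\qquad\mathcal Tq_1+\xi_2,$$

where each $\xi_j$ has mean zero given its past. Since $q_1\le Q_1$, the second tail is at most

$$Q_2:=\mathcal TQ_1+\xi_2=\mathcal T^2q_0+(1-\beta)\xi_1+\xi_2.$$

Selecting with score errors of at most $\varsigma$ lowers each of the top $N$ order statistics by at most $2\varsigma$. By (10) and monotonicity,

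$$U_{t-1}(x)=\Psi(q_0),\qquad U_t(x)\ge\Psi(Q_1)-2\varsigma,\qquad U_{t+1}(x)\le\Psi(Q_2).\tag{11}$$

Here $\varsigma$ is the largest score error on $P^t$, whose unconditional mean is at most $\sigma\beta^3$.

**(2) Moments of the noise.** Given its past, $N\xi_j(\theta)$ is a sum of independent centred variables, one for each stored level and each added level. They are bounded by $1$ and have total variance at most $n$. The fourth moment is therefore at most $3n^2+n\le4n^2$. Since $n\ge1$,

$$\mathbb E\|\xi_j\|^2\le\frac{Cn}{N^2}\le\frac{C\beta}N,\qquad \mathbb E\|\xi_j\|^3\le\frac{Cn^{3/2}}{N^3}\le\frac{C\beta^2}N.$$

Let $\mathcal B$ be the second derivative of $\Psi$ at $q_0$, and put $v_j=\mathbb E\,\mathcal B(\xi_j,\xi_j)$. Then $|v_1|\le C\beta/(N\kappa)$.

By independence, the conditional mean of $\mathcal B(\xi_j,\xi_j)$ is a sum of one term per stored level and one per added level. The added levels contribute equally for $j=1$ and $j=2$. The term of a stored level depends only on that level. It has size at most $C\beta/(\kappa N^2)$, because the level is redrawn with probability $\beta$. The two buffers differ in at most $n$ levels on average, so

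$$|v_2-v_1|\le C\beta^2/(N\kappa).$$

**(3) Expansion.** Expand $\Psi$ to second order around $\mathcal T^jq_0$, for $j=1,2$. Since $\|\mathcal T^jq_0-q_0\|\le C\beta$, the second derivative there is within $C\beta/\kappa^2$ of $\mathcal B$. Linear terms and the cross term in $\xi_1,\xi_2$ have mean zero. Up to errors of size $C\beta^2/(N\kappa^2)\le C\beta^2\kappa$, we get

$$\mathbb E\Psi(Q_1)\approx\Psi(\mathcal Tq_0)+\tfrac12v_1,\qquad \mathbb E\Psi(Q_2)\approx\Psi(\mathcal T^2q_0)+\tfrac12\big((1-\beta)^2v_1+v_2\big).\tag{12}$$

Consider the combination

$$\mathbb E\Psi(Q_2)-(2-\beta)\,\mathbb E\Psi(Q_1)+(1-\beta)\Psi(q_0).$$

Its noise terms total $\frac12\big(v_2-v_1-\beta(1-\beta)v_1\big)\le C\beta^2\kappa$. Its other terms total at most zero, because $\Psi$ is concave and

$$\mathcal T^2q_0+(1-\beta)q_0=(2-\beta)\,\mathcal Tq_0.$$

Together with (11), this proves (4).

Concavity also gives $\Psi(\mathcal Tq_0)\ge(1-\beta)\Psi(q_0)+\beta\Psi(\bar q_x)$. With (11), (12) and Proposition 1(b), this yields

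$$\mathbb ES_t\ge\beta\,\mathbb E[\Phi(x^t)-U_{t-1}(x^t)]-C\beta\kappa.$$

Replacing $U_{t-1}$ by $U_t$ costs $\beta\,\mathbb E|S_t|\le C\beta\kappa$, which proves (5). ∎

## Appendix B: Proof of Theorem 5.2

**(1) The levels.** Define the constants

$$\omega=\chi_0^{-1/2},\quad\Delta=\frac{1-\omega}4,\quad\tau=\frac\Delta{256},\quad\varepsilon=\frac\tau8,\quad a=\min\Big\{\varepsilon,\frac{\sqrt{\alpha\varepsilon}}2\Big\},\quad\gamma=\frac{\omega a\varepsilon\tau}4.$$

Let $W$ be the $8$-periodic function with $W(0)=0$ and the following derivative.

| $\psi$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,8]$ |
|---|---|---|---|---|---|---|
| $W'(\psi)$ | $-\psi$ | $\psi-2$ | $0$ | $\psi-3$ | $5-\psi$ | $0$ |

Let $V$ be $4$-periodic with $V(0)=0$, where $V'$ equals $-1$ plus a symmetric tent of height $32$ supported on $[1/4,1/2]$. The tent has area $4$, as periodicity requires. For the three levels $+,-,0$, set

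$$\phi_+(\psi)=W(\psi)+\tau V(\psi),\qquad\phi_-(\psi)=W(\psi+4)+\tau V(\psi),\qquad\phi_0(\psi)=-2+\tau V(\psi).$$

Then $|\phi_j|\le3$ and $|\phi_j'|\le2$, and $\phi_j'$ is $(1+\Delta)$-Lipschitz. Level $0$ is always strictly lowest. Level $-$ is strictly highest on $(1/2,9/2)$. Shifting $\psi$ by $4$ exchanges $+$ and $-$.

Let $u(x_1)=\gamma x_1$ on $[0.02/\gamma,\,0.98/\gamma]$. On each side of this interval, let $u'$ fall linearly to zero over a unit length and then remain zero. Put $X=0.95/\gamma$. Let $\vartheta$ have derivative $\varepsilon$ on $(-\infty,X]$, falling linearly to zero on $[X,X+1]$, and zero afterwards. Define

$$s(x,j)=u(x_1)+\omega a^2\phi_j(\psi(x)),\qquad\psi(x)=\frac{x_2+\vartheta(x_1)}a.$$

These scores lie in $[0.01,0.99]$ and are $1$-Lipschitz. Their gradients have Lipschitz constant at most

$$\omega(1+\Delta)(1+\varepsilon^2)+2a\varepsilon+\gamma\le1-3\Delta+4\varepsilon^2\le1.$$

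To realise them as regrets, let level $j$ be a one-step episode with observation $j$ and two actions, rewarded $1$ and $0$. The policy takes the unrewarded action with probability $s(x,j)$. Attaching an irrelevant continuous tag to each draw would make all sampled levels distinct, so the example does not rely on duplicates.

Choose $x^0$ with $x_1^0=0.05/\gamma$ and $\psi(x^0)=2$. Its regrets are at most $0.06$.

**(2) The generator.** Assume that $\eta\le\varepsilon$, and put

$$h=\omega\eta,\qquad b=\beta/h,\qquad r=b+\Delta.$$

The hypothesis $\eta A\ge\chi_0$ gives $0\le b\le\omega=1-4\Delta$. Hence $r<1$ and

$$\frac12-\frac r{1+b}=\frac{1-b-2\Delta}{2(1+b)}\ge\frac\Delta2.\tag{13}$$

Give each of the levels $\pm$ probability $hr/(\beta+m/N)$. This is less than $1/2$, because $m\ge2\eta N$. Give the remaining probability to level $0$.

**(3) The buffer.** For $J\in\{\{+\},\{-\},\{+,-\}\}$, let $q_t^J$ be the share of $J$ in $\Lambda^t$. The number of such levels in the next pool, divided by $N$, is

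$$q_t^J+h\big(|J|r-bq_t^J\big)+\xi_{t+1}^J,\tag{14}$$

where $\xi^J_{t+1}$ is a martingale difference. We work on the event that

$$\Big|\sum_{k=t'+1}^t\xi_k^J\Big|\le\varepsilon\big(1+h(t-t')\big)\qquad\text{for all }J\text{ and }0\le t'\le t\le T.\tag{15}$$

To bound its probability, note that $N\xi_{t+1}^J$ is a centred sum of conditionally independent $\{-1,0,1\}$-valued variables. Their second moments total at most $\beta N+2hrN\le3hN$. So the conditional mean of $e^{\theta N\xi^J_{t+1}}$ is at most $e^{3\theta^2hN}$ for $|\theta|\le1$.

Fix $t'$ and $J$, and apply Ville's maximal inequality with $\theta=\pm\varepsilon/12$. It shows that the bound in (15), with $\varepsilon/4$ in place of $\varepsilon$, holds for all $t$ except with probability $2e^{-\varepsilon^2N/48}$. Take a union bound over $J$ and over those $t'\le T$ that are multiples of $\lceil1/h\rceil$. The triangle inequality handles the other values of $t'$. Thus (15) fails with probability at most $6(1+\eta T)e^{-\varepsilon^2N/48}$.

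If $J$ strictly outscores the other levels at a refresh, then $q_{t+1}^J$ is the minimum of $1$ and (14). In that case

$$1-q^J_{t+1}\le\max\{0,\ 1-q^J_t-h\Delta-\xi_{t+1}^J\}.$$

Unroll this over $k$ consecutive such refreshes and use (15). We get $1-q^J\le\varepsilon+\max\{0,1-kh\Delta/2\}$, and so

$$q_t^J\ge1-\varepsilon\quad\text{if $J$ was strictly highest at each of the last }\lceil2/(h\Delta)\rceil\text{ refreshes.}\tag{16}$$

**(4) The agent.** At any policy, the three scores differ by at most $2a^2\le\alpha\varepsilon/2$. Each adversary weight is therefore within $\varepsilon/N$ of $1/N$. So the total weights $y_t^\pm$ on levels $\pm$ satisfy $|y_t^\pm-q_t^\pm|\le\varepsilon$.

Write $\psi_t=\psi(x^t)$, and define the force

$$F_t=-\tau V'(\psi_t)-y_t^+W'(\psi_t)-y_t^-W'(\psi_t+4),$$

which satisfies $|F_t|\le2$. The gradient step is

$$x_1^{t+1}-x_1^t=ha\,\vartheta'(x_1^t)F_t-\eta u'(x_1^t),\qquad x_2^{t+1}-x_2^t=haF_t.\tag{17}$$

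The first increment has size at most $3ha\varepsilon$. Hence

$$\psi_{t+1}=\psi_t+h(F_t+e_t),\qquad|e_t|\le3\varepsilon^2\le\tau/4.$$

**(5) The force stays positive.** We show by induction that $F_t\ge\tau/2$ for all $t\le T$. While this holds, $\psi_t$ increases in steps of at most $3h$. By the shift symmetry, it suffices to follow one passage from $[2,2+3h]$ to $6$, starting from an arbitrary buffer.

*Stage 1: $2\le\psi_t\le3$.* Here $F_t=\tau$ for any buffer, so the stage lasts at least $1/(4\tau h)=64/(h\Delta)$ steps. By (16), we have $q_t^-\ge1-\varepsilon$ throughout Stage 2, and $q^+_t+q^-_t\ge1-\varepsilon$ from Stage 2 onwards.

*Stage 2: $3<\psi_t<9/2$.* Now $y_t^+\le2\varepsilon$ and $y_t^-\ge1-2\varepsilon$. Since $4\varepsilon=\tau/2$,

$$F_t\ge-\tau V'(\psi_t)+\max\{0,\psi_t-4\}-\tau/2.$$

For $\psi_t\le17/4$, we have $V'=-1$ and so $F_t\ge\tau/2$. For $\psi_t>17/4$, we have $F_t\ge1/4-32\tau\ge\tau/2$.

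*Stage 3: $9/2\le\psi_t\le5$.* Write $z_t=\psi_t-4$ and $q_t=q_t^+$. Then

$$F_t=\tau-y_t^+(1-z_t)+y_t^-z_t\ge z_t-q_t+\tau-2\varepsilon.\tag{18}$$

In particular $z_{t+1}\ge z_t+h(z_t-q_t)$. By (14), we also have $q_{t+1}\le q_t+h(r-bq_t)+\xi^+_{t+1}$. Therefore

$$I_t:=z_t-\frac{q_t+r}{1+b}\qquad\text{satisfies}\qquad I_{t+1}\ge I_t+hI_t-\frac{\xi_{t+1}^+}{1+b}.$$

Let $t_0$ be the first step of this stage. Since $q_{t_0-1}\le\varepsilon$, (14) and (15) give $q_{t_0}\le4\varepsilon$. By (13), $I_{t_0}\ge\Delta/2-4\varepsilon\ge2\varepsilon$.

If $I_k\ge\varepsilon$ for $t_0\le k<t$, then (15) gives

$$I_t\ge2\varepsilon+\varepsilon h(t-t_0)-\varepsilon\big(1+h(t-t_0)\big)=\varepsilon.$$

So $I_t\ge\varepsilon$ throughout the stage. Since $r\ge b$, it follows that

$$z_t-q_t=I_t+\frac{r-bq_t}{1+b}>0,$$

and (18) gives $F_t\ge\tau/2$.

*Stage 4: $5<\psi_t<6$.* Here $V'=-1$, $W'(\psi_t)=0$ and $W'(\psi_t+4)\le0$. Hence $F_t\ge\tau$, which completes the induction.

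**(6) Every level gets worse.** By (17) and step (5), whenever $x_1^t\le X$ we have

$$x_1^{t+1}-x_1^t\ge ha\varepsilon\tau/2-\eta\gamma=\eta\gamma.$$

Whenever $x_1^t\ge X+1$, the increment is nonpositive. All increments have size at most $1$. So $x_1^t$ increases until it passes $X$, which takes at most $1/(\eta\gamma^2)$ steps. It then stays in $[X-1,X+2]$, where every regret is at least $0.95-\gamma-3a^2\ge0.94$. This proves (b).

At every point $x$ within distance $1$ of an iterate, $u'(x_1)=\gamma$. The direction $(-1,\vartheta'(x_1))$ is orthogonal to $\nabla\psi(x)$ and has length at most $2$. After normalisation, it lowers all three scores at rate at least $\gamma/2$. This proves the first part of (a).

The minimiser $z$ defining $\hat\Phi(x^t)$ is within distance $1/2$ of $x^t$, so such a direction also exists at $z$. The function $\Phi$ is monotone in the scores and commutes with adding a constant to them. It therefore also falls at rate at least $\gamma/2$ in this direction. Optimality of $z$ then forces $\|\nabla\hat\Phi(x^t)\|=2\|x^t-z\|\ge\gamma/2$.

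The theorem follows with $c=\gamma^2$, which is smaller than each of $\varepsilon$, $\gamma/2$ and $\varepsilon^2/48$. ∎

**The gradient-ascent adversary.** The proof uses only that every weight is within $\varepsilon/N$ of $1/N$. Suppose that $\max_iy_i-\min_iy_i\le\varepsilon/N$ and $\eta_y\alpha\le1/(2N)$. On $[1/(2N),2/N]$, the map $y\mapsto y-\eta_y\alpha\log y$ has slope in $[0,1-\eta_y\alpha N/2]$. After an ascent step, the spread of the weights is therefore at most

$$\frac\varepsilon N\Big(1-\frac{\eta_y\alpha N}2\Big)+\frac{\eta_y\alpha\varepsilon}2=\frac\varepsilon N.$$

Projection onto the truncated simplex shifts and clips the coordinates, so it does not increase the spread. Finally, selecting $\Lambda^{t+1}$ by the scores at $x^t$ moves the window in (16) back by one step. For times in Stage 2, that window still lies within Stages 1 and 2, so the argument is unchanged.
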